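# The Price of Imbalance in Contrastive Learning: Optimal Losses and Balanced Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning is often credited with robustness to class imbalance. We determine how much robustness is possible when the encoder comes from an arbitrary function class. The *price of imbalance* of a loss is the worst-case ratio between the balanced error of the encoder it selects and that of the best encoder in the class. With $C$ latent classes and imbalance ratio $r$, InfoNCE and the spectral contrastive loss have price at least $r$. We prove that the smallest price of any contrastive loss is $\Theta(\min\{C,\log 2r\})$, and exactly $C-1$ when $r$ is unbounded. Determinantal losses attain both values. We then break this barrier with a label-free objective that compares encoders through the two views of a positive pair. Its balanced error is at most 8 times the optimum, for every number of classes and every prior, plus a term controlled by internal discrepancy and sample size. No learner that selects from the class can replace 8 by a constant below 2. The requirements on discrepancy and sample size have the optimal dependence on the smallest class probability.

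## 1 Introduction

Unlabeled data are usually long-tailed, and without labels they cannot be rebalanced in the usual way. It therefore matters whether contrastive learning protects rare classes by itself. Kang et al. (2021) and H. Liu et al. (2022) found it more robust to imbalance than supervised learning, whereas Assran et al. (2023) found that imbalance can harm it. Theory has described optimal unconstrained features under imbalance (Nguyen et al., 2026) and training dynamics in a specific data model (Liao et al., 2026).

Our starting point is the work of Wang et al. (2026). They bound a downstream risk by the contrastive loss, a generalization error, and the *internal discrepancy* between positive samples and class centers. They also show that the supervised loss incurred by InfoNCE approximates the balanced softmax loss, and that imbalance only rescales the unconstrained optimum of the incurred spectral loss. These results do not compare the learned encoder with the best available one. The comparison matters because real function classes are restricted (Saunshi et al., 2022): every encoder makes mistakes, and the loss decides which classes bear them. **This leaves three questions:**

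1. *Do the standard losses mitigate imbalance when the function class is restricted?*
2. *What is the best guarantee that any contrastive loss can offer?*
3. *Can a learner without labels compete with class-balanced supervised learning, by a factor independent of both the prior and the number of classes?*

We answer all three. Write $\mathrm{Err}(f)$ for the balanced error of the best linear probe on $f$, and $\rho_{\min}$ for the smallest class probability. Our main bound reads, informally,

$$
\mathrm{Err}(\widehat f)\le 8\inf_{f\in\mathcal F}\mathrm{Err}(f)+40\sqrt{\frac{\mathrm{Disc}+\mathrm{Gen}_M}{\rho_{\min}}}.
$$

It requires no realizability, margin, or conditioning assumption on $\mathcal F$. In particular, the best encoder may fail completely on some classes.

The contributions are the following.

- We show that InfoNCE and the spectral contrastive loss can lose a factor $r$, the imbalance ratio, at every temperature and for every number of negatives (Proposition 2).
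- We determine the optimal factor over all contrastive losses. It is $\Theta(\min\{C,\log 2r\})$, and exactly $C-1$ for unrestricted priors (Theorems 3 and 4).
- We prove the bound above for a cross-view reweighting objective, which does not score encoders in isolation (Theorem 5).
- We show that a factor 2 is unavoidable, that discrepancy of order $\rho_{\min}$ defeats every learner, and that order $\rho_{\min}^{-2}\log|\mathcal F|$ pairs are necessary (Proposition 6).

## 2 Preliminaries

**Notation.** There are $C\ge2$ latent classes, and $C$ is known. Class $c\in[C]$ has unknown probability $\rho_c>0$ and distribution $\mathcal D^c$ on $\mathcal X$. We write $\mathcal D=\sum_c\rho_c\mathcal D^c$, and each sample $x$ has a deterministic label $y_x$. The imbalance ratio is $\max_c\rho_c/\min_c\rho_c$. For a signed measure $\mu$, we write $\mu(g)=\int g\,d\mu$. Logarithms are natural unless a base is shown, and all suprema are assumed measurable.

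**Linear Probing.** For an encoder $f:\mathcal X\to\mathbb R^d$, let $\mathcal H(f)$ consist of the classifiers $h(x)=\arg\max_c(Wf(x)+b)_c$. Ties are broken by a priority order that is part of the probe, so $\mathcal H(f)$ is closed under permutations of the labels. The balanced error of $f$ is

$$
\mathrm{Err}(f)=\inf_{h\in\mathcal H(f)}\frac1C\sum_{c=1}^C\mathcal D^c(h\ne c).
$$

Thus $\inf_{f\in\mathcal F}\mathrm{Err}(f)$ is what class-balanced supervised training achieves with unlimited labels.

**Internal Discrepancy.** A positive pair consists of an anchor $x\sim\mathcal D$ and a positive $x^+\sim\mathcal D_{\rm pos}(\cdot\mid x)$. Following Wang et al. (2026), for a scalar or vector function $g$ we set

$$
\mathrm{Disc}(g)=\mathbb E_x\big\|\mathbb E[g(x^+)\mid x]-\mathcal D^{y_x}(g)\big\|.
$$

It vanishes when pairs are *conditionally independent*, that is, when $\mathcal D_{\rm pos}(\cdot\mid x)=\mathcal D^{y_x}$.

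**Contrastive Learning.** We call $L(f)$ a *contrastive loss* if it is any function of the law of $(f(x),f(x^+))$. This covers the expectation of any loss computed from the embeddings of i.i.d. pairs and negatives $x_i^-\sim\mathcal D$. Any batch size is allowed, and a projection head may be optimized inside $L$.

**Example 1 (InfoNCE).** The loss of van den Oord et al. (2018) is $\mathbb E\log\big[1+\sum_{i=1}^k e^{f(x)^\top(f(x_i^-)-f(x^+))}\big]$. The feature norm $R$ sets the temperature.

**Example 2 (SpeCL).** The spectral contrastive loss of HaoChen et al. (2021) is $-2\mathbb E f(x)^\top f(x^+)+\mathbb E(f(x)^\top f(x^-))^2$.

## 3 The Price of Imbalance for Contrastive Losses

In this section, we define the price of imbalance, bound it for the standard losses, and find its optimal value. Pairs are conditionally independent and losses are evaluated on the population. The lower bounds therefore hold without any discrepancy or sampling error.

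### 3.1 The Price of Imbalance

**Definition 1.** For $r\in[1,\infty]$, the price $\kappa_r(L)$ of a contrastive loss $L$ is the smallest $\kappa$ such that

$$
L(f)\le L(f')\quad\Longrightarrow\quad \mathrm{Err}(f)\le\kappa\,\mathrm{Err}(f')
$$

for all encoders $f,f'$ and all distributions with $C$ classes, conditionally independent pairs, and imbalance ratio at most $r$.

Equivalently, every minimizer of $L$ over every function class is within a factor $\kappa$ of the best balanced error in that class. The price is always at least 1. As a benchmark, supervised minimization of the unweighted classification error loses a factor of at most $r$.

**Proposition 2.** *Let $C\ge4$ and $1<r<\infty$. For every $k\ge1$, InfoNCE and SpeCL have price at least $r$, even on encoders of any fixed norm $R>0$. This remains true after adding any regularizer that depends only on the law of $f(x)$. SpeCL also has price at least $r$ when it is minimized over an unconstrained linear projection head.*

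The regularizers covered include the population form of the relaxed k-means loss of Wang et al. (2026). The last statement shows that the freedom to rescale rare classes does not suffice once the encoder is restricted.

**Association with Previous Results.** Saunshi et al. (2019, Section 5) asked for guarantees relative to the best supervised encoder and gave counterexamples for their algorithm. Definition 1 poses this question for the balanced error and for all losses at once.

HaoChen and Ma (2023) allow strongly dependent pairs, but assume that the class implements the clusters exactly, and their bound grows with the imbalance ratio. Balcan and Blum (2010) treat conditionally independent views in the realizable binary case. Steinhardt and Liang (2016) estimate risks without labels from three views under nondegeneracy conditions. Our results use two views and need neither realizability nor nondegeneracy.

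### 3.2 Determinantal Losses

For a classifier $h$, define the $C\times C$ matrices

$$
(Q_h)_{jc}=\mathcal D^c(h=j),\qquad (P_h)_{ij}=\mathbb P[h(x)=i,\ h(x^+)=j].
$$

The confusion matrix $Q_h$ requires labels, but $P_h$ does not. Conditional independence gives $P_h=Q_h\,\mathrm{diag}(\rho)\,Q_h^\top$. We consider two contrastive losses:

$$
L_{\det}(f)=-\sup_{h\in\mathcal H(f)}\det P_h,\qquad
L_\theta(f)=-\sup_{h\in\mathcal H(f)}\log\det(\theta I+P_h).
$$

**Theorem 3.** *Suppose that pairs are conditionally independent.*

*(i) Let $V(f)=\sup_{h\in\mathcal H(f)}|\det Q_h|$. Then $L_{\det}(f)=-V(f)^2\prod_c\rho_c$ and*

$$
\frac{C}{C-1}\,\mathrm{Err}(f)\le1-V(f)\le C\,\mathrm{Err}(f).
$$

*Hence the minimizers of $L_{\det}$ over any function class do not depend on the prior, and $\kappa_\infty(L_{\det})\le C-1$.*

*(ii) If the imbalance ratio is at most $r<\infty$ and $\theta=1/(rC)$, then*

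$$
\frac16\,\mathrm{Err}(f)\le\frac1C\Big[L_\theta(f)+\sum_c\log(\theta+\rho_c)\Big]\le8\log(2r)\,\mathrm{Err}(f).
$$

*Hence $\kappa_r(L_\theta)\le48\log(2r)$.*

**Remark.** Using a determinant to cancel an unknown matrix factor is the idea behind determinant mutual information in peer prediction (Kong, 2020) and in learning with noisy labels (Xu et al., 2019). For $C=2$, part (i) reduces to the covariance identity used by Parisi et al. (2014). The loss $L_\theta$ is a version of maximum entropy coding (X. Liu et al., 2022) applied to cluster assignments. What is new is the multiclass comparison with the balanced error, and its optimality.

### 3.3 The Optimality of Determinantal Losses

**Theorem 4.** *Every contrastive loss $L$, even one that depends on $C$ and $r$, satisfies*

$$
\kappa_\infty(L)\ge C-1,\qquad
\kappa_r(L)\ge\tfrac1{10}\min\{C-1,\lfloor\log_{64}r\rfloor\}\quad(r<\infty).
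$$

*Consequently,*

$$
\min_L\kappa_\infty(L)=C-1,\qquad \inf_L\kappa_r(L)=\Theta(\min\{C,\log 2r\}).
$$

The obstruction is that the pair law of one encoder cannot distinguish a rare class that is recognized well from a more frequent class that is recognized poorly. When the class probabilities form a geometric progression, shifting the progression repeats this ambiguity at every scale.

## 4 On Comparing Encoders through Positive Pairs

Theorem 4 concerns objectives that evaluate one encoder at a time. The data contain more information, because different encoders can be applied to the two views. We now use this information to remove the dependence of the factor on both $C$ and $r$. Conditional independence is no longer assumed.

### 4.1 The Cross-View Reweighting Objective

Fix a function class $\mathcal F$. Let $\mathcal H=\bigcup_{f\in\mathcal F}\mathcal H(f)$, and define the binary tests

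$$
\mathcal G=\{s\circ h:\ h\in\mathcal H,\ s:[C]\to\{-1,1\}\},\qquad
\mathrm{Disc}(\mathcal G)=\sup_{g\in\mathcal G}\mathrm{Disc}(g).
$$

Given $M$ i.i.d. positive pairs, write $\widehat P(g,a)=\frac1M\sum_{i=1}^M g(x_i)a(x_i^+)$.

Here $a$ is a signed weight, computed from the positive and placed on the anchor. Under conditional independence, the reweighted anchor distribution always lies in the span of $\mathcal D^1,\dots,\mathcal D^C$, which does not depend on the prior. For parameters $\epsilon,\rho_0>0$, we admit the weights whose total variation, as seen by the tests, is about one or less:

$$
\mathcal A=\Big\{a\in\frac1{\epsilon\rho_0}\,\mathrm{conv}(\mathcal G):\ \sup_{g\in\mathcal G}\widehat P(g,a)\le1+2\epsilon\Big\}.
$$

The objective asks how much mass an admissible weight can place on each output of $h$:

$$
\widehat L_{\rm rw}(h)=1-\frac1C\sum_{j=1}^C\ \sup_{a\in\mathcal A}\widehat P\big(\mathbb I[h=j],a\big).
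$$

The learner chooses $\widehat f\in\mathcal F$ and $\widehat h\in\mathcal H(\widehat f)$ with $\widehat L_{\rm rw}(\widehat h)\le\inf_{h\in\mathcal H}\widehat L_{\rm rw}(h)+\epsilon$.

Searching a span of mixtures for its purest members is the idea behind decontamination methods (Katz-Samuels et al., 2019). Those methods assume irreducibility conditions that identify the classes. Here the tests need not identify the classes, and the maximizing weights need not correspond to them.

### 4.2 Balanced Generalization Bound

Let $\mathcal R_{\mathcal S}(\mathcal G)$ be the sum of the unnormalized empirical Rademacher complexities of $\mathcal G$ on the anchors and on the positives. Set

$$
\mathrm{Gen}_M=\frac{2\mathcal R_{\mathcal S}(\mathcal G)}M+6\sqrt{\frac{\log(2/\delta)}{2M}}.
$$

This is $O(\sqrt{(v+\log(2/\delta))/M})$ when $\mathcal G$ has VC dimension $v$.

**Theorem 5 (Generalization Bound).** *Fix any function class and any distribution of positive pairs. With probability at least $1-\delta$, the following holds for all $\epsilon,\rho_0>0$ such that $\mathrm{Disc}(\mathcal G)+\mathrm{Gen}_M\le\epsilon^2\rho_0$. If $\beta$ is the fraction of classes with $\rho_c<\rho_0$, then*

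$$
\mathrm{Err}(\widehat f)\le8\Big(\inf_{f\in\mathcal F}\mathrm{Err}(f)+\beta\Big)+40\epsilon .
$$

*The probe $\widehat h$ itself attains this bound after a permutation of its labels.*

**Remark.** Taking $\rho_0=\rho_{\min}$ gives the bound in the introduction. A larger $\rho_0$ gives up the rarest classes at a cost proportional to their fraction. Labels are needed only to name the outputs of $\widehat h$.

The proof evaluates two classifiers, $\widehat h$ and a comparator, on $2C$ signed measures. Half approximate true classes, and half are the reweighted distributions that make $\widehat h$ look accurate. The resulting $2C\times2C$ matrix has a large diagonal but rank at most $C$. This forces its off-diagonal blocks to be large, and one of them records the accuracy of $\widehat h$ on the true classes.

### 4.3 The Limits of Learning from Positive Pairs

A *learner* is any randomized map from $M$ positive pairs to an element of $\mathcal F$. In each part below, the conclusion holds for every learner, with probability at least $1/3$, on some distribution with the stated properties. We write $\mathrm{OPT}=\min_{f\in\mathcal F}\mathrm{Err}(f)$.

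**Proposition 6.**

*(i) For all $C\ge3$ and $\gamma>0$, there are $\rho_0>0$ and a class of two encoders such that, for every $M$, we have $\mathrm{Err}(\widehat f)\ge(2-\gamma)/C$. The pairs are conditionally independent, $\rho_{\min}\ge\rho_0$, and $\mathrm{OPT}\le(1+\gamma)/C$.*

*(ii) For $C=2$ and $0<\rho\le1/2$, there is a class of two encoders such that, for every $M$, we have $\mathrm{Err}(\widehat f)=1/2$. Here $\rho_{\min}=\rho$, $\mathrm{Disc}(\mathcal G)\le4\rho$, and $\mathrm{OPT}=0$.*

*(iii) For $C=2$, $0<\rho\le1/2$, $0<\eta<1$ and $N\ge16$, there is a class of $N$ encoders such that $\mathrm{Err}(\widehat f)=1/2$ whenever $M\le\eta^2\log N/(4\rho^2)$. The pairs are conditionally independent, $\rho_{\min}=\rho$, and $\mathrm{OPT}\le\eta/2$.*

For fixed $C$, $d$, $\delta$ and additive error, Theorem 5 needs discrepancy at most a constant times $\rho_{\min}$, and order $\rho_{\min}^{-2}\log|\mathcal F|$ pairs. Parts (ii) and (iii) show that both orders are necessary for any constant factor. With labels, order $\rho_{\min}^{-1}\log|\mathcal F|$ examples suffice. Imbalance thus has a larger statistical cost without labels, although it need not affect the approximation factor.

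## 5 Conclusion

Under a restricted function class, robustness to imbalance depends on how encoders are compared. The standard losses can lose a factor $r$. The best contrastive losses lose $\Theta(\min\{C,\log 2r\})$, and determinants attain this rate. Comparing encoders across views reduces the factor to a universal constant, which lies between 2 and 8. Its exact value remains open. Our guarantees assume that $C$ is known, and they do not address the computational cost of minimizing the objectives.

## Appendix A. Proofs of Theorems, Lemmas and Propositions

For a real matrix $Z$, let $\|Z\|_1$ be its largest absolute column sum, and let $\sigma(Z)=\sum_j\max_i|Z_{ji}|$. "Stochastic" means nonnegative with columns summing to one. For a stochastic $C\times C$ matrix $Q$, let $m(Q)$ be the largest trace obtainable by permuting its rows. Then

$$
C\,\mathrm{Err}(f)=\inf_{h\in\mathcal H(f)}\big(C-m(Q_h)\big).\tag{1}
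$$

A *code encoder* outputs a fixed positive multiple of the one-hot vector of a discrete code. Linear probes realize every map from codes to labels, so for such encoders

$$
C\,\mathrm{Err}(f)=C-\sum_j\max_c\mathcal D^c(\text{code}=j).\tag{2}
$$

In Appendices A.1 and A.3, a sample consists of its class and one code for each encoder. The codes are drawn independently given the class. The classical matrix inequalities used below are in Horn and Johnson (2013).

### A.1 Proof of Proposition 2

Take $\rho\propto(r,r,1,\dots,1)$ and two code encoders of norm $R$. Their codes equal the class, with these exceptions:

- $f_1$ exchanges codes 1 and 2 with probability $\alpha=1/(2r)$.
- $f_2$ exchanges codes 3 and 4 with probability $1/2$.

By (2), $\mathrm{Err}(f_1)=1/(rC)$ and $\mathrm{Err}(f_2)=1/C$. Both codes have marginal law $\rho$, so any regularizer as in the statement takes the same value on both.

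The two views have different codes with probability $4\rho_1\alpha(1-\alpha)=2\rho_3(1-\alpha)>\rho_3$ under $f_1$, and with probability $\rho_3$ under $f_2$. Each loss equals a common baseline plus the expected cost of these mismatches.

For SpeCL, every mismatch costs $2R^2$. For InfoNCE, a mismatch at anchor code $j$ costs

$$
\mathbb E\log\frac{1+Z_j}{1+e^{-R^2}Z_j}>0,\qquad Z_j=k+(e^{R^2}-1)\,\mathrm{Bin}(k,\rho_j).
$$

This cost increases with $\rho_j$. Both losses therefore strictly prefer $f_2$, and their prices are at least $r$.

For the last statement, take $\rho\propto(r,1,\dots,1)$. Let $f_1$ send class 1 to code 2 with probability $\alpha$, and let $f_2$ send class 2 to code 1 with probability $r'\alpha$, where $0<r'<r$. All other codes are correct, so $\mathrm{Err}(f_2)=r'\,\mathrm{Err}(f_1)$.

Let $P$ be the pair law of a code and $D$ the diagonal matrix of its marginal. Put $T=D^{-1/2}PD^{-1/2}\succeq0$. If $G$ is the Gram matrix of the head outputs, then SpeCL equals $\|T-D^{1/2}GD^{1/2}\|_F^2-\|T\|_F^2$. Its minimum over $G\succeq0$ is $-\|T\|_F^2=-(C-1)-\lambda^2$, where $\lambda$ is the correlation of the two codes given that the class is 1 or 2. For the two encoders,

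$$
\lambda_1=\frac{1-\alpha}{1+r\alpha},\qquad \lambda_2=\frac{1-r'\alpha}{1+r'\alpha/r}.
$$

Since $r'(1+1/r)<1+r$, we have $\lambda_2>\lambda_1$ for small $\alpha$. Letting $r'\uparrow r$ completes the proof. ∎

### A.2 Proof of Theorem 3

**Part (i).** The formula for $L_{\det}$ follows from $P_h=Q_h\mathrm{diag}(\rho)Q_h^\top$. By (1), it suffices to prove that every stochastic $Q$ satisfies

$$
\frac{C-m(Q)}{C-1}\le1-|\det Q|\le C-m(Q).\tag{3}
$$

For the right inequality, permute the rows so that $\operatorname{tr}Q=m(Q)$. We may assume $C-m(Q)<1$. The eigenvalues $\lambda_i$ lie in the unit disc, so the numbers $s_i=1-\operatorname{Re}\lambda_i$ are nonnegative and sum to $C-m(Q)$. Hence $|\det Q|\ge\prod_i(1-s_i)\ge1-\sum_is_i$.

For $C=2$, the left inequality is the identity $m(Q)=1+|\det Q|$. Let $C\ge3$. By continuity, assume that $Q$ has positive entries. By Sinkhorn (1964), there are positive numbers $a_c,b_j$ such that $W_{cj}=a_cQ_{jc}b_j$ is doubly stochastic. Both $W$ and $Q$ have total mass $C$, so Gibbs' inequality gives

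$$
\sum_c\log a_c+\sum_j\log b_j=\sum_{c,j}W_{cj}\log\frac{W_{cj}}{Q_{jc}}\ge0.
$$

Thus $\det(WQ)\ge(\det Q)^2$.

The matrix $WQ=\mathrm{diag}(a)Q^\top\mathrm{diag}(b)Q$ is similar to a positive semidefinite matrix. It is also stochastic, so one eigenvalue is 1. By Birkhoff's theorem, $W$ is a mixture of permutation matrices. Applying the AM–GM inequality to the other eigenvalues gives

$$
m(Q)\ge\operatorname{tr}(WQ)\ge1+(C-1)|\det Q|^{2/(C-1)}\ge1+(C-1)|\det Q|.
$$

The last step uses $|\det Q|\le1$ and $C\ge3$. This proves (3).

**Part (ii).** Put

$$
\Delta(Q)=\sum_c\log(\theta+\rho_c)-\log\det\big(\theta I+Q\,\mathrm{diag}(\rho)Q^\top\big).
$$

By (1), it suffices to show that $(C-m(Q))/6\le\Delta(Q)\le8\log(2r)(C-m(Q))$.

Since $1/(rC)\le\rho_c\le r/C$, the numbers $t_c=\theta/\rho_c$ lie in $[r^{-2},1]$. For $U\subseteq[C]$, let $v(U)$ be the Gram determinant of the columns of $Q$ indexed by $U$, with $v(\emptyset)=1$. Expanding in principal minors,

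$$
e^{-\Delta(Q)}=\frac{\det(\mathrm{diag}(t)+Q^\top Q)}{\prod_c(1+t_c)}=\mathbb E\,v(U),\tag{4}
$$

where $U$ contains each $c$ independently with probability $1/(1+t_c)\ge1/2$. The columns have Euclidean norm at most one, so $v$ is nonincreasing under inclusion.

*Lower bound.* Lowering all inclusion probabilities to $1/2$ can only increase (4). With $w_j=\sum_cQ_{jc}^2$, Hadamard's inequality then gives

$$
e^{-\Delta(Q)}\le\det\frac{I+QQ^\top}{2}\le\prod_j\frac{1+w_j}2.
$$

Mark one largest entry in each column. Let $\ell$ be the sum of the unmarked entries, and let $J$ be the set of rows without a mark. Three facts follow:

- $\sum_jw_j\le C-\ell$, since the squared norm of a column is at most its largest entry.
- $\sum_{j\in J}w_j\le\ell/2$, since unmarked entries are at most $1/2$.
- $m(Q)\ge C-\ell-|J|$, since keeping one marked entry per row outside $J$ discards $|J|$ marked entries.

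The convex function $\varphi(w)=-\log\frac{1+w}2-\frac{1-w}2$ is nonnegative, and its tangent at zero gives $\varphi(w)\ge\log2-\frac12-\frac w2$. Therefore

$$
\Delta(Q)\ge\frac\ell2+\sum_{j\in J}\varphi(w_j)\ge\frac\ell4+\Big(\log2-\frac12\Big)|J|\ge\frac{C-m(Q)}6.
$$

*Upper bound.* Permute the rows so that $\operatorname{tr}Q=m(Q)$. Put $e_c=1-Q_{cc}$ and $U_0=\{c:e_c\le1/4\}$. In the principal submatrix on $U_0$, divide column $c$ by $1-2e_c$. By Gershgorin's theorem, all eigenvalues of the result have modulus at least one. The Cauchy–Binet formula thus gives $v(U_0)\ge\prod_{c\in U_0}(1-2e_c)^2$.

Restricting (4) to the event $U\subseteq U_0$ yields

$$
\Delta(Q)\le\sum_{c\notin U_0}\log(1+r^2)-2\sum_{c\in U_0}\log(1-2e_c).
$$

Outside $U_0$, we have $\log(1+r^2)\le2\log(2r)\le8e_c\log(2r)$. Inside $U_0$, convexity gives $-2\log(1-2e_c)\le8e_c\log2$. Since $\sum_ce_c=C-m(Q)$, the proof is complete. ∎

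### A.3 Proof of Theorem 4

We first construct codes whose pair law hides their accuracy.

**Lemma 7.** *Let $n\ge1$, $0<\eta<1/n$, $\bar u=1-n\eta$, and $0<w_i\le\eta/2$ for $i\in[n]$. There is a prior on $[n+1]$, with all masses at least $\min_iw_i/2$, such that the following holds. For every permutation $\tau$ of $[n]$ and all $u_1,\dots,u_n\in[0,\bar u]$, there is a random code in $[n+1]$ with these properties.*

*(a) Its pair law depends only on $n$, $\eta$, and the vector whose coordinate $\tau(i)$ is $w_iu_i^2$.*

*(b) Class $i\le n$ emits code $\tau(i)$ with probability $\eta+u_i$, and no class emits it with larger probability. Class $n+1$ emits code $n+1$ with probability at least $\bar u$.*

*Proof.* Set $\pi_0=1$. Recursively define $q_i\in(0,1)$ by $q_i/(1-q_i)=w_i/\pi_{i-1}$, and put $\rho_i=\pi_{i-1}q_i$ and $\pi_i=\pi_{i-1}-\rho_i$. Let $\rho_{n+1}=\pi_n$. Since $\rho_i=w_i(1-q_i)\le w_i$, every $\pi_i$ is at least $1/2$. Hence $q_i/(1-q_i)\le\eta$ and $\rho_i\ge w_i/2$.

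Consider the weighted Helmert contrasts

$$
\xi_i(c)=\begin{cases}0,&c<i,\\ 1,&c=i,\\ -q_i/(1-q_i),&c>i.\end{cases}
$$

Under $\rho$, the function $\xi_i$ has mean zero and variance $w_i$. For $i<j$, it is constant on the support of $\xi_j$, so the two are orthogonal.

Let class $c$ emit code $\tau(i)$ with probability $\eta+u_i\xi_i(c)$, and code $n+1$ otherwise. These probabilities are valid because $\xi_i\ge-\eta$ and at most one $\xi_i(c)$ is positive. Property (b) is immediate.

Each of the first $n$ codes has marginal probability $\eta$. The pair $(\tau(i),\tau(j))$ has probability $\eta^2+w_iu_i^2\,\mathbb I[i=j]$. These values determine the pair law, which proves (a). ∎

We use the lemma with $n\le C-1$. If $n<C-1$, we add classes that always emit their own private codes, give each of them weight one, and renormalize the prior. This preserves equality of pair laws and adds no errors. The imbalance ratio is at most $2/\min_iw_i$. By (2) and property (b),

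$$
\sum_{i=1}^n(1-u_i-\eta)\le C\,\mathrm{Err}(f)\le|\{i:u_i\ne\bar u\}|+n(n+1)\eta.\tag{5}
$$

Fix $s\in(0,1)$ and consider the following two distributions, each with two code encoders.

| | Distribution I | Distribution II |
|---|---|---|
| Weights | $w_i=\frac\eta2s^{4i}$ | $w_i=\frac\eta2s^{4i-2}$ |
| $f_1$ | $\tau=\mathrm{id}$, $u_i=\bar u$ | $\tau=\mathrm{id}$, $u_i=s\bar u$ |
| $f_2$ | $\tau(i)=i+1$ and $u_i=s\bar u$ for $i<n$; $\tau(n)=1$, $u_n=0$ | $\tau=\mathrm{id}$, $u_1=0$, $u_i=\bar u$ for $i>1$ |

For $f_1$, coordinate $j$ of the vector in (a) is $\frac\eta2s^{4j}\bar u^2$ under both distributions. For $f_2$, it is $0$ for $j=1$ and $\frac\eta2s^{4j-2}\bar u^2$ for $j>1$, again under both. So $L(f_1)$ and $L(f_2)$ do not depend on which distribution is used.

If $L(f_1)\le L(f_2)$, use Distribution II. Otherwise use Distribution I. In either case, (5) gives

$$
\kappa_r(L)\ge\frac{n(1-s-\eta)}{1+n(n+1)\eta}\qquad\text{whenever}\quad r\ge\frac4{\eta s^{4n}}.
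$$

Taking $n=C-1$ and $s,\eta\to0$ proves $\kappa_\infty(L)\ge C-1$.

For finite $r$, let $n=\min\{C-1,\lfloor\log_{64}r\rfloor\}$. If $n\le1$, the claim follows from $\kappa_r(L)\ge1$. Otherwise take $s=1/2$ and $\eta=n^{-2}$. Then $4/(\eta s^{4n})=4n^216^n\le64^n\le r$, and the displayed fraction is at least $(n/4)/(5/2)=n/10$. The final assertions follow from Theorem 3 and $\kappa_r(L)\ge1$. ∎

### A.4 Proof of Theorem 5

We need two matrix lemmas.

**Lemma 8.** *For real square matrices of the same size, $\operatorname{tr}(XY)\le\sigma(X)\|Y\|_1$. If a real square matrix $Z$ has rank at most $C$, then*

$$
\frac{2(\operatorname{tr}Z)^2}{C}\le\operatorname{tr}(Z^2)+\sigma(Z)\|Z\|_1.
$$

*Proof.* The first claim follows from $\sum_{j,i}X_{ji}Y_{ij}\le\sum_j(\max_i|X_{ji}|)\sum_i|Y_{ij}|$.

For the second, $Z$ has at most $C$ nonzero eigenvalues $\lambda_i$, counted with multiplicity. By Cauchy–Schwarz,

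$$
\frac{2(\operatorname{tr}Z)^2}C\le2\sum_i(\operatorname{Re}\lambda_i)^2=\operatorname{tr}(Z^2)+\sum_i|\lambda_i|^2.
$$

Choose $d_j>\max_i|Z_{ji}|$ and let $D=\mathrm{diag}(d)$. Schur's inequality, applied to $D^{-1/2}ZD^{1/2}$, gives

$$
\sum_i|\lambda_i|^2\le\sum_{j,i}Z_{ji}^2\frac{d_i}{d_j}\le\sum_id_i\sum_j|Z_{ji}|\le\|Z\|_1\sum_id_i.
$$

Let each $d_j$ decrease to $\max_i|Z_{ji}|$. ∎

**Lemma 9.** *Every stochastic $C\times C$ matrix satisfies $C-m(Q)\le\frac32(C-\sigma(Q))$.*

*Proof.* Mark one largest entry in each row, and suppose that $k$ columns have no mark. The marked entries sum to $\sigma(Q)$, so $\sigma(Q)\le C-k$. Keep only a largest marked entry in each remaining column. This discards $k$ entries, each at most $1/2$. The kept entries extend to a permutation, so $m(Q)\ge\sigma(Q)-k/2$. ∎

**Step 1: Reweighted distributions lie near the span of the classes.** Let $P(g,a)=\mathbb E\,g(x)a(x^+)$. For $g,g'\in\mathcal G$, we have $g(x)g'(x^+)=1-|g(x)-g'(x^+)|$. By the contraction lemma, these products have unnormalized Rademacher complexity at most $\mathcal R_{\mathcal S}(\mathcal G)$. They take values in $[-1,1]$ and form a class closed under negation. The standard Rademacher bound (Mohri et al., 2018, Theorem 3.3) therefore gives, with probability at least $1-\delta$,

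$$
\sup_{g,g'\in\mathcal G}|\widehat P(g,g')-P(g,g')|\le\mathrm{Gen}_M.
$$

The rest of the proof is deterministic on this event.

For a weight $a$, define the signed measure $\mu_a=\sum_c\rho_c\mathcal D^c(a)\,\mathcal D^c$. For $g,g'\in\mathcal G$,

$$
|P(g,g')-\mu_{g'}(g)|=\big|\mathbb E\,g(x)\big(\mathbb E[g'(x^+)\mid x]-\mathcal D^{y_x}(g')\big)\big|\le\mathrm{Disc}(\mathcal G).
$$

Put $B=1/(\epsilon\rho_0)$. Bilinearity and the hypothesis of the theorem give

$$
|\widehat P(g,a)-\mu_a(g)|\le\epsilon\qquad\text{for all }g\in\mathrm{conv}(\mathcal G),\ a\in B\,\mathrm{conv}(\mathcal G).\tag{6}
$$

Each indicator $\mathbb I[h=j]$ lies in $\mathrm{conv}(\mathcal G)$, as it is the average of the constant test and another test.

Let $\mathcal K$ be the closure of $\{\mu_a:a\in\mathcal A\}$. It is a compact symmetric subset of $\mathrm{span}\{\mathcal D^1,\dots,\mathcal D^C\}$. By (6) and the definition of $\mathcal A$,

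$$
\sum_j|\mu(h=j)|\le\omega:=1+3\epsilon\qquad\text{for all }\mu\in\mathcal K,\ h\in\mathcal H.\tag{7}
$$

Define $S(h)=\frac1C\sum_j\max_{\mu\in\mathcal K}|\mu(h=j)|$. By (6), $|S(h)-(1-\widehat L_{\rm rw}(h))|\le\epsilon$. The choice of $\widehat h$ then gives

$$
S(h)\le S(\widehat h)+3\epsilon\qquad\text{for all }h\in\mathcal H.\tag{8}
$$

**Step 2: Every frequent class can be imitated.** Call $c$ frequent if $\rho_c\ge\rho_0$. We claim that each frequent class has some $\nu_c\in\mathcal K$ with

$$
|\nu_c(g)-\mathcal D^c(g)|\le\epsilon\qquad\text{for all }g\in\mathrm{conv}(\mathcal G).\tag{9}
$$

Let $u(g)=(\sqrt{\rho_i}\,\mathcal D^i(g))_{i\in[C]}$, and let $z$ be the $c$-th standard basis vector divided by $\sqrt{\rho_c}$. Then $\mu_a(g)=\langle u(a),u(g)\rangle$ and $\mathcal D^c(g)=\langle z,u(g)\rangle$.

Let $w$ be the Euclidean projection of $z$ onto the closure of $B\,\mathrm{conv}(u(\mathcal G))$. This set contains $\pm Bu(g)$ for every $g\in\mathcal G$, so

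$$
B\,|\langle z-w,u(g)\rangle|\le\langle z-w,w\rangle\le\frac{\|z\|^2}4\le\frac1{4\rho_0}.
$$

Thus $|\langle z-w,u(g)\rangle|\le\epsilon/4$. Choose $a_c\in B\,\mathrm{conv}(\mathcal G)$ with $\|u(a_c)-w\|\le3\epsilon/4$. Since $\|u(g)\|\le1$, the measure $\nu_c=\mu_{a_c}$ satisfies (9). By (6) and (9), $\widehat P(g,a_c)\le1+2\epsilon$ for all $g\in\mathcal G$. Hence $a_c\in\mathcal A$ and $\nu_c\in\mathcal K$.

**Step 3: A matrix of low rank.** Fix any $h\in\mathcal H$, and let $e$ be its balanced error plus $\beta$. We may assume that some class is frequent, since otherwise $\beta=1$ and the theorem is trivial. For each $j\in[C]$, choose

- $\mu_j\in\{\pm\nu_c:c\text{ frequent}\}$ maximizing $\mu(h=j)$, and
- $\mu'_j\in\mathcal K$ maximizing $\mu(\widehat h=j)$.

Form the $2C\times2C$ matrix

$$
Z=\begin{pmatrix}A&N\\ N'&A'\end{pmatrix},\qquad
\begin{aligned}
A_{ji}&=\mu_i(h=j),&N_{ji}&=\mu_i'(h=j),\\
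N'_{ji}&=\mu_i(\widehat h=j),&A'_{ji}&=\mu'_i(\widehat h=j).
\end{aligned}
$$

Its columns are images of elements of $\mathrm{span}\{\mathcal D^c\}$ under one linear map, so $\operatorname{rank}Z\le C$. By (7), each block has $\|\cdot\|_1\le\omega$, and $\|Z\|_1\le2\omega$.

Put $t=\operatorname{tr}(A)/C$, $t'=\operatorname{tr}(A')/C=S(\widehat h)$, and $\alpha=\sigma(Q_{\widehat h})/C$. The maximizations are over symmetric sets, so $\sigma(A)=Ct$ and $\sigma(A')=Ct'$.

All diagonal entries of $A$ are nonnegative, and (9) gives $A_{cc}\ge\mathcal D^c(h=c)-\epsilon$ for frequent $c$. Applying (9) also to the entries of $N'$, we obtain

$$
t\ge1-e-\epsilon,\qquad \sigma(N')\le C(\alpha+\epsilon).
$$

All $2C$ measures belong to $\mathcal K$, so (8) gives

$$
t\le S(h)\le t'+3\epsilon,\qquad \sigma(Z)\le C\big(S(h)+S(\widehat h)\big)\le C(2t'+3\epsilon).
$$

**Step 4: The rank forces accuracy.** The first part of Lemma 8 gives

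$$
\operatorname{tr}(Z^2)=\operatorname{tr}(A^2)+\operatorname{tr}(A'^2)+2\operatorname{tr}(N'N)\le\omega C(t+t'+2\alpha+2\epsilon).
$$

Substitute this into the second part and divide by $\omega C$:

$$
\frac{2(t+t')^2}\omega\le t+5t'+2\alpha+8\epsilon.
$$

Since $(t+t'-2\omega)^2\ge0$, the left side is at least $8(t+t')-8\omega$. Therefore

$$
2\alpha\ge7t+3t'-8-32\epsilon\ge10t-8-41\epsilon\ge2-10e-51\epsilon.
$$

By (1) and Lemma 9,

$$
\mathrm{Err}(\widehat f)\le1-\frac{m(Q_{\widehat h})}C\le\frac32(1-\alpha)\le8e+40\epsilon.
$$

Taking the infimum over $h\in\mathcal H$ completes the proof. ∎

### A.5 Proof of Proposition 6

Parts (i) and (iii) use overlapping class distributions. We first explain how to make their labels deterministic.

Split $[CK]$ uniformly at random into $C$ parts of size $K\ge2M$. Attach to each view of class $c$ an independent uniform tag from part $c$, which the encoders ignore. Labels are now deterministic, and pairs remain conditionally independent.

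Drawing the $2M$ tags without replacement instead changes the law of the sample by at most $2M^2/K$ in total variation. Averaged over the partition, such tags form a uniform sequence of distinct elements, independent of everything else. Hence, if every learner fails with average probability at least $1/2$ without tags, then for large $K$ every learner fails with probability at least $1/3$ on some tagged distribution.

**Part (i).** Apply Lemma 7 with $n=2$ and $\tau=\mathrm{id}$, padded to $C$ classes as in Appendix A.3. The sample is the code. For $s\in(0,1)$, consider two distributions:

$$
w=\tfrac\eta2(s^2,1),\ u=(\bar u,s\bar u)\qquad\text{and}\qquad w=\tfrac\eta2(1,s^2),\ u=(s\bar u,\bar u).
$$

They have the same pair law. Let $f_1$ merge code 2 into code 3, and let $f_2$ merge code 1 into code 3.

Under the first distribution, (2) and Lemma 7(b) give $C\,\mathrm{Err}(f_1)\le1+4\eta$ and $C\,\mathrm{Err}(f_2)\ge2-\eta-s$. Under the second, the roles are exchanged. Every learner chooses the worse encoder with average probability $1/2$. Take $\eta$ and $s$ small in terms of $\gamma$. The class probabilities then depend only on $\gamma$ and $C$.

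**Part (ii).** Let $x=(z_1,z_2)$ have independent Bernoulli$(\rho)$ coordinates, and let $x^+=x$. Let $f_i$ encode $z_i$. The label is $z_I$ for an unknown $I\in\{1,2\}$, and the data do not depend on $I$. One encoder has balanced error $0$ and the other has $1/2$.

A test that depends on $z_I$ has discrepancy zero. A test that depends on the other coordinate has discrepancy at most $4\rho(1-\rho)$.

**Part (iii).** Let $x\in\{0,1\}^N$, let $f_i$ encode bit $i$, and let $I$ be uniform on $[N]$. Bit $I$ equals 1 in the class of mass $\rho$ and is Bernoulli$(\eta)$ in the other class. All other bits are independent Bernoulli$(p)$ variables, where $p=\rho+(1-\rho)\eta$. Then $\mathrm{Err}(f_I)=\eta/2$, and $\mathrm{Err}(f_i)=1/2$ for $i\ne I$.

Compare the pair law given $I$ with the law of $2N$ independent Bernoulli$(p)$ bits. They differ only in the correlation $\lambda=\rho(1-\eta)/p\le\rho/\eta$ between the two copies of bit $I$. Their $\chi^2$-divergence is $\lambda^2$, so their KL divergence is at most $\rho^2/\eta^2$. By Fano's inequality, a learner identifies $I$ with probability at most

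$$
\frac{M\rho^2/\eta^2+\log2}{\log N}\le\frac12.\qquad∎
$$
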